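\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ex}{\operatorname{ex}}
\newcommand{\sh}{\operatorname{sf}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The price of a royalty threshold in music streaming platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a streaming platform can have a minimum royalty payment, resist fake accounts, and still pay every artist with a substantial audience. Let there be $n$ artists, let the minimum payment be $\tau\le 1$ subscriptions, and let $K=\lfloor 1/\tau\rfloor$. Consider deterministic fraud-proof rules that distribute all revenue and pay nothing to artists without streams. The largest user-centric entitlement that the best such rule leaves entirely unpaid is exactly $\lfloor (n-1)/K\rfloor/(K+1)$ subscriptions, and a simple voucher rule is optimal. We then allow any commission and any fixed bound on the gain from a fake account. If a new subscriber never disqualifies an artist, entitlements of order $\sqrt n$ still go unpaid in the worst case. The order is $n$ if, in addition, unstreamed artists are unpaid and disjoint markets do not affect each other's eligibility. With a lottery, on any given problem, the unpaid entitlements are of order at most $\log n$ with high probability.
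\end{abstract}

\newpage

\section{Introduction}

For years, the debate on streaming royalties opposed two methods. \textit{Pro-rata} pools all subscriptions and divides them according to total streams. \textit{User-centric} divides each subscription according to the streams of the person who paid it (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025a). In 2023 the industry added a new ingredient, the threshold. Spotify announced that tracks with fewer than 1000 streams would earn nothing, and Deezer announced a boost for artists with at least 500 listeners. Both reforms were presented, in part, as answers to fraud.

Berganti\~{n}os and Moreno-Ternero (2025b) examine these reforms axiomatically. They characterize the \textit{decomposable} indices, which add up separate contributions from each user, and they observe that Spotify's method is not one of them. They also object that it can deny payment to an artist whose fans listen to nobody else, and they propose to apply the threshold user by user instead. Under that proposal, however, an artist with arbitrarily many occasional listeners may earn nothing. A basic question thus remains. Is there \textit{any} method, additive or not, that has a threshold, cannot be exploited with fake accounts, and pays all artists who are far above the threshold?

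We show that the answer is negative for deterministic methods, and we measure by how much. We model a threshold as a minimum payment: each artist receives either nothing or at least $\tau$ subscriptions. For fraud we use the axiom of Ghosh et al. (2025): a fake account should not bring a group of artists more than it costs. The \textit{exclusion level} of a method is the largest user-centric entitlement that it ever leaves entirely unpaid. If fraud is ignored, an exclusion level of $\tau$ is easy to achieve.

Our first theorem concerns rules that distribute all revenue and pay nothing to unstreamed artists. With $n$ artists, $\tau\le1$ and $K=\lfloor 1/\tau\rfloor$, the lowest exclusion level of a fraud-proof rule with minimum payment $\tau$ is exactly
\[
\frac{1}{K+1}\left\lfloor \frac{n-1}{K}\right\rfloor .
\]
Thus, with a million artists and a minimum payment of one third of a subscription, every such rule sometimes pays nothing to an artist entitled to more than 83,000 subscriptions. The bound is attained by a new rule, which we call the \textit{voucher rule}. This rule is not additive, and it is immune to the objection raised against Spotify's method.

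One might hope that the difficulty comes from the absence of slack, since real platforms keep a commission and might tolerate a little fraud. Our second theorem drops budget balance and allows each fake account to gain any fixed amount. The exclusion level is then always at least of order $\log n$. It is at least of order $\sqrt n$ if a new subscriber never disqualifies an artist. It is at least of order $n$, which is optimal, if moreover unstreamed artists are unpaid and disjoint markets do not affect each other's eligibility. The criteria of Spotify and Deezer have all these eligibility properties. The $\sqrt n$ bound is the most demanding to prove, because it covers methods in which the eligibility of an artist depends in an arbitrary monotone way on the whole platform. Finally, we show that a lottery reduces the unpaid entitlements to order $\log n$, with high probability on each problem.

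Section 2 presents the model and the axioms, and Section 3 the results. Section 4 relates them to earlier work, and Section 5 to the reforms of Spotify and Deezer. Section 6 lists what remains open. The proofs are in the Appendix.

\section{Streaming problems}

\subsection{Preliminaries}

We use the model of Berganti\~{n}os and Moreno-Ternero (2025a). The set $N$ of artists is fixed, with $|N|=n\ge2$, and there are infinitely many potential users. A \textbf{streaming problem} $P=(N,M,t)$ consists of a finite set $M$ of $m$ users and nonnegative integers $t_{ij}$, the streams of artist $i$ by user $j$. Each user pays $1$, and her total $T^j=\sum_{i\in N}t_{ij}$ is positive. Her \textit{profile} is $t_{\cdot j}=(t_{ij})_{i\in N}$ and her \textit{list} is $L^j=\{i:t_{ij}>0\}$. She is a \textit{fan} of the artists in her list. We write $P^{-j}$ for the problem without user $j$, and $P^{j}$ for the problem in which $j$ is the only user. The problem with no users is allowed.

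\subsection{Rules}

A \textbf{payment scheme} $R$ assigns to each problem a vector $R(P)\in\mathbb{R}^N_+$, which is zero if there are no users. A \textbf{rule} is a payment scheme with $\sum_{i\in N}R_i(P)=m$ for each $P$. Rules are the rewards induced by popularity indices, that is, they divide $m$ in proportion to some index. An index is \textbf{decomposable} if it has the form $I_i(P)=\sum_{j\in M}d(i,j,t_{\cdot j})$, where $d\ge0$ and $d(i,j,x)=0$ whenever $x_i=0$. The set of \textit{paid} artists is
\[
S(P)=\{i\in N:R_i(P)>0\}.
\]

We measure the \textbf{entitlement} of an artist by her user-centric reward,
\[
U_i(P)=\sum_{j\in M}\frac{t_{ij}}{T^j}.
\]
The \textbf{exclusion level} and the \textbf{shortfall} of $R$ are
\[
\ex(R)=\sup\{U_i(P): R_i(P)=0\},\qquad \sh(R)=\sup\{U_i(P)-R_i(P)\},
\]
where $P$ and $i$ vary and $\sup\varnothing=0$. In all the problems that witness the lower bounds of Theorems \ref{exact} and \ref{robust}, users have equal totals $T^j$. Pro-rata and user-centric coincide there, so those bounds hold for pro-rata entitlements too.

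\subsection{Axioms}

The first axiom is standard in this literature.

\medskip
\textbf{Null artists.} If $i$ has no fans in $P$, then $R_i(P)=0$.
\medskip

The second rules out payments below a given $\tau>0$. It leaves the platform free to decide who is paid.

\medskip
\textbf{$\tau$-threshold.} For each $P$ and each $i$, either $R_i(P)=0$ or $R_i(P)\ge\tau$.
\medskip

The third bounds, by some $c>0$, what a group of artists can gain from one fake account.

\medskip
\textbf{$c$-fraud-resistance.} For each $P$, each $j\in M$ and each $A\subset N$,
\[
\sum_{i\in A}\left(R_i(P)-R_i(P^{-j})\right)\le c .
\]

The case $c=1$ is \textbf{fraud-proofness} (Ghosh et al., 2025).

The last two axioms restrict only who is paid, and not how much. One says that a new user never disqualifies an artist. The other is a weak remnant of additivity.

\medskip
\textbf{Monotone eligibility.} For each $P$ and each $j\in M$, $S(P^{-j})\subset S(P)$.

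\medskip
\textbf{Separable eligibility.} If the users of $P$ split into two groups that stream disjoint sets of artists, and $P_1,P_2$ are the problems formed by these groups, then $S(P)=S(P_1)\cup S(P_2)$.
\medskip

The rule induced by any decomposable index satisfies both. We impose no symmetry among artists. A rule with a threshold must break ties when a lone user streams many artists equally, and we do not want an impossibility that rests on this.

\section{Results}

We begin with three preliminary facts. The first is implicit in Ghosh et al. (2025). The second is the usual argument that population monotonicity leads to the core (Sprumont, 1990).

\begin{proposition}\label{prelim}
The following statements hold:

$(a)$ A rule is fraud-proof if and only if $R(P)\ge R(P^{-j})$ for each $P$ and each $j\in M$.

$(b)$ Under a fraud-proof rule satisfying null artists, the artists streamed by any set $C$ of users jointly receive at least $|C|$.

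$(c)$ If $n>\lfloor 1/\tau\rfloor$, each rule that is induced by a decomposable index and satisfies $\tau$-threshold has an infinite exclusion level.
\end{proposition}

By statement $(c)$, a threshold with any guarantee of payment requires leaving the decomposable family. We do so as follows.

Let $K$ be a positive integer. Fix an order of the potential users, such as seniority, and an order of the artists to break ties. Each subscription is split into $K$ vouchers worth $1/K$ each. Users are called in order. When called, user $j$ considers the artists in her list who have not yet received a voucher. She gives one voucher to each of the $K$ that she streamed most, or to all of them if there are fewer than $K$. Her unused vouchers are divided in proportion to her streams. Let $s_j$ be the number of vouchers she gives, and let $W$ be the set of artists who receive one. The \textbf{voucher rule} is
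\begin{equation}\label{voucher}
V^K_i(P)=\frac{\mathbf{1}[i\in W]}{K}+\sum_{j\in M}\left(1-\frac{s_j}{K}\right)\frac{t_{ij}}{T^j}.
\end{equation}
Everything below remains true if users are called in the lexicographic order of their profiles, which makes the rule anonymous.

\begin{example}
Let $K=2$, $N=\{1,2,3\}$, $M=\{a,b,c\}$ in this order, and
\[
t=\begin{pmatrix}60&80&0\\30&20&90\\10&0&10\end{pmatrix}.
\]
User $a$ gives vouchers to artists $1$ and $2$, user $b$ gives none, and user $c$ gives one to artist $3$. Then $V^2=(1.3,\,1.15,\,0.55)$, whereas $U=(1.4,\,1.4,\,0.2)$.
\end{example}

Our first theorem gives the exact price of a threshold. No rule satisfies $\tau$-threshold for $\tau>1$, so it covers all feasible thresholds.

\begin{theorem}\label{exact}
Let $0<\tau\le1$ and $K=\lfloor1/\tau\rfloor$. The following statements hold:

$(a)$ Each rule $R$ satisfying null artists, fraud-proofness and $\tau$-threshold has
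\[
\ex(R)\ge\frac{1}{K+1}\left\lfloor\frac{n-1}{K}\right\rfloor
\qquad\text{and}\qquad
\sh(R)\ge\frac{\tau(n-1)}{2}.
\]

$(b)$ The voucher rule $V^K$ satisfies these three axioms, as well as monotone and separable eligibility, and
\[
\ex(V^K)=\frac{1}{K+1}\left\lfloor\frac{n-1}{K}\right\rfloor
\qquad\text{and}\qquad
\sh(V^K)\le\frac{n-1}{K}<2\tau(n-1).
\]
Besides, $V^K_i(P)\le U_i(P)+1/K$ for each $P$ and each $i$.
\end{theorem}

The voucher rule is thus exactly optimal for exclusion, and optimal within a factor of four for shortfall. In total it moves at most $n/K$ subscriptions away from the user-centric allocation, however many users there are.

The lower bounds in Theorem \ref{exact} use budget balance heavily: money that a rule gives to an artist can never be taken back. A commission removes this obstacle. The next theorem therefore makes no assumption on the total amount paid, and it lets fraud be profitable up to any fixed bound.

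\begin{theorem}\label{robust}
Let $0<\tau\le c$, $K=\lfloor c/\tau\rfloor$ and $n\ge2K$. Let $R$ be a payment scheme satisfying $\tau$-threshold and $c$-fraud-resistance. The following statements hold:

$(a)$ $\displaystyle \ex(R)\ge\frac1K\ln\frac{n}{2K}$.

$(b)$ If $R$ satisfies monotone eligibility, then $\displaystyle \ex(R)\ge\frac{\sqrt n}{36K^2}$.

$(c)$ If $R$ satisfies monotone eligibility, separable eligibility and null artists, then $\displaystyle \ex(R)\ge\frac{n}{16K^3}$.

\noindent Statements $(b)$ and $(c)$ are witnessed by problems in which each user streams just $2K$ artists.
\end{theorem}

Statement $(a)$ adapts a known argument (see Section 4) and serves as a benchmark. The idea behind $(b)$ is the following. An artist with a small entitlement may go unpaid, and one with a large entitlement may not, so each artist can be brought to the verge of being paid. If $K+1$ artists are on the verge together, one fake account earns too much. The scheme can prevent this by paying some artists early whenever it sees others approach the verge. But monotone eligibility makes these concessions permanent. We show that a scheme with a low exclusion level runs out of concessions long before it runs out of unpaid artists.

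Theorem \ref{robust} applies to the model of Ghosh et al. (2025), in which a fixed fraction $\alpha$ of the revenue goes to artists.

\begin{corollary}\label{commission}
Fix $0<\tau\le\alpha\le1$, and let $K=\lfloor1/\tau\rfloor$ and $n\ge 2K$. Consider the fraud-proof payment schemes that satisfy $\tau$-threshold and always distribute $\alpha m$.

$(a)$ If $\tau>1-\alpha$, all of them have exclusion level at least $\sqrt n/(36K^2)$.

$(b)$ Among those satisfying null artists and monotone and separable eligibility, the lowest exclusion level is $\Theta(n)$, with constants depending on $\tau$ and $\alpha$.
\end{corollary}

The exponent $1/2$ in Theorem \ref{robust}$(b)$ cannot be improved on the domain where we prove it, unless further axioms are added.

\begin{proposition}\label{blocks}
Let $0<\tau\le c$ and $K=\lfloor c/\tau\rfloor$. On the problems in which each user streams at most $2K$ artists, there is a payment scheme satisfying $\tau$-threshold, $c$-fraud-resistance and monotone eligibility that pays each artist with at least $3\lceil\sqrt n\rceil$ fans. (It may also pay null artists.)
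\end{proposition}

Finally, randomization changes the picture.

\begin{proposition}\label{lottery}
Let $0<\tau\le1$ and $K=\lfloor1/\tau\rfloor$. There is a lottery over rules, all satisfying null artists, fraud-proofness and $\tau$-threshold, with the following properties for each fixed problem $P$. The expected reward of each artist $i$ is $U_i(P)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$, all artists with $U_i(P)\ge\frac1K\ln\frac n\delta$ are paid.
\end{proposition}

There is no conflict with Theorem \ref{exact}. Each realized rule fails on some problem, but each problem is handled well by most realized rules.

\section{Connections to the literature}

Berganti\~{n}os and Moreno-Ternero (2025b) are our starting point. Their characterizations assume additivity, and Proposition \ref{prelim}$(c)$ explains why their families cannot combine a minimum payment with a guarantee of payment. Berganti\~{n}os and Moreno-Ternero (2026) study monotonicity with respect to the streams of a fixed set of users, whereas the relevant property here concerns the arrival of users. Ghosh et al. (2025) introduce fraud-proofness, show that pro-rata violates it, and design a fraud-proof alternative without a minimum payment. Yu (2026) shows that Spotify's threshold can increase equilibrium fraud under pro-rata. His result concerns one method, whereas ours concern all methods with a minimum payment. Our shortfall is analogous to the underfunding measure of Freeman and Schmidt-Kraepelin (2024) in budget aggregation.

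The closest quantitative results come from online rounding. Adler et al. (2003) obtain a tight harmonic bound for a scheduling problem, and our proof of Theorem \ref{robust}$(a)$ uses the same shrinking-set argument. Cembrano et al. (2025) obtain a tight deviation of $(n-1)/2$ in online apportionment. There, all allocations are integers and each period's seats must go to parties with votes in that period. Here, a paid artist may receive any amount above $\tau$ and money is not tied to the user who brought it, so their bound does not apply. What drives our polynomial bounds is that payments depend on the set of users and not on their order of arrival. The cost of such independence from history has been studied for task assignment by Su and Wein (2020) and Berger et al. (2022).

We borrow several techniques. The voucher rule is a serial dictatorship, and its monotonicity is a familiar comparative static in matching (Crawford, 1991). The proof of Theorem \ref{robust}$(b)$ combines a potential of the kind used by Littlestone and Warmuth (1994) with the occupancy identity of the hard-core model (e.g., Davies et al., 2017). The proof of Theorem \ref{robust}$(c)$ uses a sampling argument in the spirit of G\"{a}rtner and Welzl (2001).

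\section{The reforms in the music industry}

\subsection{Spotify's threshold}

Following Berganti\~{n}os and Moreno-Ternero (2025b), identify tracks with artists, so that Spotify applies pro-rata to the artists with at least 1000 streams. Where users average at most $L$ streams, each paid artist receives at least $1000/L$. Eligibility is monotone and separable, but the gain from fraud is unbounded. To see this, let each artist have one exclusive fan, who streams her 999 times, except for one artist who is streamed 1000 times. A fake account that streams each of the $n-1$ excluded artists once raises their joint reward from $0$ to more than $n-1$. Theorem \ref{robust} shows that this is not an accident of the design. Any redesign that keeps a minimum payment and bounds the gain from fraud must, in some problems, exclude artists far above the threshold.

The voucher rule meets the objection of Berganti\~{n}os and Moreno-Ternero (2025b), by Proposition \ref{prelim}$(b)$, and it has a finite exclusion level. However, it tends to round small entitlements up, whereas Spotify rounds them down. Rounding down has its own price. Suppose that a fraud-proof rule satisfying null artists ignores shares below some $\theta\le1/2$ whenever a lone user streams two artists. Take $n-1$ users, each giving a share just below $\theta$ to artist $i$ and the rest to a different artist. By Lemma \ref{star} in the Appendix, $i$ receives nothing, so the exclusion level is at least $\theta(n-1)$. On these problems, fraud-proofness forces the threshold to operate user by user, much as Berganti\~{n}os and Moreno-Ternero (2025b) propose.

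\subsection{Deezer's boost}

The proof of Theorem \ref{robust} uses money only to deduce that one user qualifies at most $K$ artists. It therefore applies to any status that nobody has on an empty platform, including eligibility for a boost. For instance, consider a monotone and separable criterion that never qualifies null artists. Suppose that it qualifies every artist with 1000 streams from 500 listeners, as Deezer's does. If $n\ge4000K^2$, there is a problem in which a single account qualifies more than $K$ artists at once. Indeed, the proof of statement $(c)$ would otherwise give an unqualified artist with at least $n/(8K^2)\ge500$ fans, and we may let each fan stream each artist in her list twice. Making the criterion more elaborate does not help, as long as it keeps these properties.

\section{Discussion}

A minimum payment looks like a small departure from proportionality, since it concerns only tiny amounts. Once fraud is taken into account, its worst-case cost grows with the size of the catalogue. We have found this cost exactly when all revenue is distributed, and up to constants for monotone and separable eligibility under a commission. These are worst-case statements, and they do not predict losses on any particular platform.

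A platform has ways out. It can randomize, as in Proposition \ref{lottery}. It can also replace the jump by a gradual phase-in, if it may withhold some money. For $\alpha<1$, the scheme $\min\{\alpha U_i,\max\{U_i-\theta,0\}\}$ is fraud-proof, because it is a nondecreasing function of $U_i$ with slope at most one. It pays nothing below $\theta$ and pays $\alpha U_i$ above $\theta/(1-\alpha)$, but it has no minimum payment.

Two gaps remain under a commission. With monotone eligibility but without separability, we only know that the optimal exclusion level lies between orders $\sqrt n$ and $n$ on the full domain. If new users may disqualify artists, the general bounds are of orders $\log n$ and $n$. By Corollary \ref{commission} and its proof, a fraud-proof scheme that distributes $\alpha m$ can disqualify artists only when $\tau\le1-\alpha$.

\section{Appendix}

\subsection{Proof of Proposition \ref{prelim}}

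$(a)$ Adding a user raises total rewards by $1$. If no reward falls, no group gains more than $1$. If the reward of $i$ falls, then $N\setminus\{i\}$ gains more than $1$.

$(b)$ In the problem formed by the users in $C$, the artists they stream receive $|C|$, by null artists. By $(a)$, adding the other users does not reduce this amount.

$(c)$ Let $K=\lfloor1/\tau\rfloor$, and let $x$ be the profile that streams each of $K+1$ given artists once. For each user $j$, the one-user problem with profile $x$ has at most $K$ paid artists. Thus $d(i,j,x)=0$ for one of the $K+1$ artists. Some artist $i$ plays this role for infinitely many users. In a problem formed by $m$ of these users, $i$ is unpaid and her entitlement is $m/(K+1)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{exact}}

\begin{lemma}\label{star}
Let $R$ be a fraud-proof rule satisfying null artists. Suppose that $L^j\cap L^{j'}\subset\{i\}$ for all distinct users $j,j'$ of $P$. Then $R_i(P)\le\sum_{j\in M}R_i(P^j)$.
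\end{lemma}

\noindent\textit{Proof.} By null artists, the artists in $L^j\setminus\{i\}$ receive $1-R_i(P^j)$ in $P^j$. By Proposition \ref{prelim}$(a)$, they receive at least as much in $P$. These sets of artists are disjoint, so $m-R_i(P)\ge\sum_{j\in M}(1-R_i(P^j))$. \hfill$\Box$

\medskip
\noindent\textit{Statement $(a)$, exclusion.} Let $q=\lfloor(n-1)/K\rfloor$. We may assume that $q\ge1$. Fix an integer $T>K$, and assign a different user $j_B$ to each set $B$ of $K+1$ artists. Consider the profiles with $T$ streams in total, all within $B$. For $i\in B$, let $p(i,B)$ be the largest number of streams of $i$ in such a profile that leaves $i$ unpaid when $j_B$ is the only user. This is well defined, because $i$ is unpaid if she has no streams.

We claim that
\begin{equation}\label{sum}
\sum_{i\in B}p(i,B)\ge T-K .
\end{equation}
Otherwise $\sum_{i\in B}(p(i,B)+1)\le T$, and some profile gives each $i\in B$ more than $p(i,B)$ streams. All $K+1$ artists would then be paid, which costs at least $(K+1)\tau>1$.

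Choose uniformly at random an artist $i$ and $q$ disjoint $K$-subsets $A_1,\dots,A_q$ of $N\setminus\{i\}$. Let $B_s=A_s\cup\{i\}$. Each $B_s$ is a uniform $(K+1)$-set and $i$ is a uniform member of it. By (\ref{sum}), some realization has
\[
\sum_{s=1}^q p(i,B_s)\ge q\,\frac{T-K}{K+1}.
\]
Let $P$ consist of the users $j_{B_1},\dots,j_{B_q}$, with profiles attaining $p(i,B_1),\dots,p(i,B_q)$. By Lemma \ref{star}, $R_i(P)=0$, whereas $U_i(P)\ge\frac{q}{K+1}\cdot\frac{T-K}{T}$. Letting $T\to\infty$ gives the bound.

\medskip
\noindent\textit{Statement $(a)$, shortfall.} Fix a positive integer $T$, and assign a different user to each pair of artists. For a pair $\{i,i'\}$ with $i<i'$, consider the one-user problems in which this user streams $i$ exactly $s$ times and $i'$ exactly $T-s$ times. Let $s^*$ be the largest $s$ for which $i$ is unpaid. By null artists, $s^*$ exists and $s^*<T$.

Let $\ell(i,i')$ be the value of $U_i-R_i$ at $s^*$, and let $\ell(i',i)$ be the value of $U_{i'}-R_{i'}$ at $s^*+1$. The first equals $s^*/T$. The second equals $R_i-U_i$ at $s^*+1$, which is at least $\tau-(s^*+1)/T$. Hence $\ell(i,i')+\ell(i',i)\ge\tau-1/T$. Averaging over artists, some $i$ has
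\[
\sum_{i'\ne i}\ell(i,i')\ge\frac{n-1}{2}\left(\tau-\frac1T\right).
\]
Let $P$ consist of the $n-1$ users of the pairs containing $i$, with the profiles that define $\ell(i,i')$. By Lemma \ref{star}, $U_i(P)-R_i(P)\ge\sum_{i'\neq i}\ell(i,i')$. Now let $T\to\infty$.

\medskip
\noindent\textit{Statement $(b)$.} As $|W|=\sum_js_j$, the rewards in (\ref{voucher}) add up to $m$. Null artists is clear. If $s_j<K$, then $L^j\subset W$. Hence the paid artists are exactly those in $W$, and each receives at least $1/K\ge\tau$. Groups of users with disjoint lists do not interact, which gives separable eligibility.

For $X\subset N$, let $C_j(X)$ be the set to which $j$ gives vouchers when the artists in $X$ already have one. If $X\subset X'$, then
\[
|C_j(X')|\le|C_j(X)|\qquad\text{and}\qquad X\cup C_j(X)\subset X'\cup C_j(X').
\]
The inequality holds because $|C_j(X)|=\min\{K,|L^j\setminus X|\}$. For the inclusion, an artist in $C_j(X)\setminus X'$ is preceded by fewer than $K$ artists in $j$'s ranking of $L^j\setminus X$, and hence also in her ranking of $L^j\setminus X'$.

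Now insert a new user anywhere in the order. Earlier users act as before. By induction, each later user faces a weakly larger set of artists with vouchers, and so gives weakly fewer vouchers. The final set $W$ weakly grows. No term in (\ref{voucher}) falls, which gives fraud-proofness and monotone eligibility.

Suppose that $i\notin W$. Each fan $j$ of $i$ gave vouchers to $K$ other artists, each of whom she streamed at least $t_{ij}$ times. Thus $t_{ij}/T^j\le1/(K+1)$. No artist receives two vouchers, so $i$ has at most $\lfloor(n-1)/K\rfloor$ fans. This bounds $\ex(V^K)$ from above, and equality follows from $(a)$.

Finally,
\[
U_i(P)-V_i^K(P)=\sum_{j\in M}\frac{s_j}{K}\,\frac{t_{ij}}{T^j}-\frac{\mathbf{1}[i\in W]}{K}
\]
lies between $-1/K$ and $(|W|-\mathbf{1}[i\in W])/K\le(n-1)/K$. Also, $1/K\le2/(K+1)<2\tau$. \hfill$\Box$

\medskip
The price comes from combining the threshold with fraud-proofness. User-centric satisfies all the axioms but $\tau$-threshold, and has no shortfall. Conversely, divide $m$ in proportion to $U_i$ among the artists with $U_i\ge\tau$, giving everything to an artist with the largest entitlement if there is none. This rule satisfies null artists and $\tau$-threshold, and its exclusion level and shortfall are at most $\tau$.

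\subsection{Proof of Theorem \ref{robust}}

Each newly paid artist gains at least $\tau$. Hence $c$-fraud-resistance gives
\begin{equation}\label{Q}
|S(P)\setminus S(P^{-j})|\le K\qquad\text{for each $P$ and each $j\in M$.}
\end{equation}

\noindent\textit{Statement $(a)$.} Let $q=\lfloor(n-1)/K\rfloor$. Start with no users and $A_0=N$. For $s=0,\dots,q-1$, suppose that $A_s$ is a set of $n-Ks$ currently unpaid artists. Add a user who divides $n!$ streams equally among them. By (\ref{Q}), some $A_{s+1}\subset A_s$ with $n-K(s+1)\geq 1$ members is still unpaid. As $n\le K(q+1)$, each artist in $A_q$ is unpaid at the end and has entitlement
\[
\sum_{s=0}^{q-1}\frac1{n-Ks}\ge\frac1K\sum_{r=2}^{q+1}\frac1r\ge\frac1K\ln\frac{q+2}{2}\ge\frac1K\ln\frac n{2K}.
\]

\medskip
For the other two statements, let $k=2K$ and let $\mathcal{B}$ be the family of $k$-subsets of $N$. For each $B\in\mathcal{B}$, fix a different user who streams each artist in $B$ once. Each subfamily $H\subset\mathcal{B}$ then defines a problem, whose set of paid artists we denote by $S(H)$. An artist with $f$ fans in such a problem has entitlement $f/k$. By monotone eligibility, $S(H)$ grows with $H$. By (\ref{Q}) and $S(\varnothing)=\varnothing$, we have $|S(H)|\le K|H|$.

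\medskip
\noindent\textit{Statement $(b)$.} Let $D=\lfloor\sqrt n/(18K)\rfloor$. It suffices to find an unpaid artist with at least $D+1$ fans. If $D=0$, a single user will do, by (\ref{Q}). So let $D\ge1$, and note that $n\ge324K^2D^2$. Assume, by contradiction, that for each $H\subset\mathcal{B}$ all artists with more than $D$ fans belong to $S(H)$.

\smallskip
\textit{Step 1. A potential.} Let $\mathcal{B}_i$ be the family of sets in $\mathcal{B}$ that contain $i$. Its size is $b=\binom{n-1}{k-1}\ge n-1\ge14D$. Let $\lambda=14D/b\le1$. For $G\subset\mathcal{B}$, define
\[
\mathcal{H}_i(G)=\{H\subset\mathcal{B}_i: i\notin S(G\cup H)\},\qquad
Z_i(G)=\sum_{H\in\mathcal{H}_i(G)}\lambda^{|H|}.
\]
The members of $\mathcal{H}_i(G)$ are the audiences that $i$ can add to $G$ while remaining unpaid. By monotonicity, $\mathcal{H}_i(G)$ is closed under taking subsets and shrinks as $G$ grows. If $i\in S(G)$, it is empty. Otherwise it contains $\varnothing$, so $Z_i(G)\ge1$. By our assumption its members have at most $D$ elements, and so
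\[
Z_i(G)\le\sum_{s=0}^D\frac{(b\lambda)^s}{s!}\le14^D\sum_{s=0}^D\frac{D^s}{s!}\le(14e)^D.
\]
Let
\[
\Phi(G)=\sum_{i\notin S(G)}\left(1+\ln Z_i(G)\right).
\]
As $\ln(14e)<3.7$, we have
\begin{equation}\label{range}
0\le\Phi(G)\le n(1+3.7D)<\tfrac{19}{4}\,nD .
\end{equation}

\textit{Step 2. A random audience puts an artist on the verge of being paid.} Fix $G$ and $i\notin S(G)$. Let $\mu_i$ be the distribution on $\mathcal{H}_i(G)$ that gives $H$ probability $\lambda^{|H|}/Z_i(G)$, and let $H$ be drawn from $\mu_i$. As $\mathcal{H}_i(G)$ is closed under taking subsets, for each $B\in\mathcal{B}_i$,
\[
\Pr\left[B\notin H\text{ and }H\cup\{B\}\in\mathcal{H}_i(G)\right]=\frac1\lambda\Pr[B\in H].
\]
We add $\Pr[B\in H]$ to both sides and sum over $B$. The expected number of $B\in\mathcal{B}_i$ with $H\cup\{B\}\in\mathcal{H}_i(G)$ is therefore $(1+1/\lambda)\Ex|H|\le2D/\lambda=b/7$. Hence, if $B$ is uniform in $\mathcal{B}_i$ and independent of $H$,
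\begin{equation}\label{verge}
\Pr\left[i\in S(G\cup H\cup\{B\})\right]\ge\tfrac67 .
\end{equation}

\textit{Step 3. If $|S(G)|\le n/8$, there is $F\subset\mathcal{B}$ with $|F|\le kD$ and $\Phi(G\cup F)\le\Phi(G)-n/4$.}

Draw $H_i$ from $\mu_i$ for each $i\notin S(G)$, independently, and let $H_i=\varnothing$ for $i\in S(G)$. For $A\subset N$, let $F_A=\bigcup_{i\in A}H_i$. Draw $B$ uniformly from $\mathcal{B}$, independently of the rest. Call $i$ \textit{ready} if $i\in B\setminus S(G)$ and $i\in S(G\cup H_i\cup\{B\})$. Each artist lies in $B$ with probability $k/n$. By (\ref{verge}), the expected number of ready artists is at least
\[
\frac{7n}{8}\cdot\frac kn\cdot\frac67=\frac{3k}4 .
\]
By monotonicity, all ready artists belong to $S(G\cup F_B\cup\{B\})$. By (\ref{Q}), all but at most $K=k/2$ of them already belong to $S(G\cup F_B)$. Therefore,
\begin{equation}\label{killed}
\sum_{i\notin S(G)}\frac kn\,\Pr\left[i\in S(G\cup F_B)\mid i\in B\right]\ge\frac k4 .
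\end{equation}

For $i\notin S(G)$ and $F\subset\mathcal{B}$, let
\[
\beta_i(F)=1-\frac{Z_i(G\cup F)}{Z_i(G)} .
\]
This is the $\mu_i$-probability of the audiences $H$ with $i\in S(G\cup F\cup H)$, and it grows with $F$. As $H_i$ is independent of $B$ and of the other audiences, the conditional probability in (\ref{killed}) equals $\Ex\,\beta_i(F_A)$, where $A$ is a uniform $(k-1)$-subset of $N\setminus\{i\}$ independent of the audiences. Such an $A$ can be obtained from the unconditioned $B$, by deleting $i$ if $i\in B$ and a uniformly chosen member otherwise. Then $F_A\subset F_B$, and so $\Ex\,\beta_i(F_A)\le\Ex\,\beta_i(F_B)$. Thus (\ref{killed}) gives
\[
\Ex\sum_{i\notin S(G)}\beta_i(F_B)\ge\frac n4 .
\]
Let $F$ be a realization of $F_B$ for which the sum is at least $n/4$. It has at most $kD$ elements.

Consider the term of $i\notin S(G)$ in the potential when $F$ is added to $G$. If $i$ remains unpaid, it falls by $-\ln(1-\beta_i(F))\ge\beta_i(F)$. If $i$ becomes paid, it disappears, and it was at least $1=\beta_i(F)$. No new term appears. Hence $\Phi$ falls by at least $n/4$.

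\smallskip
\textit{Step 4. Conclusion.} Start from $G_0=\varnothing$ and apply Step 3 repeatedly, to obtain $G_1\subset G_2\subset\cdots$ with $|G_s|\le skD$. For $s\le19D$,
\[
|S(G_s)|\le K\cdot skD\le38K^2D^2\le n/8 .
\]
So Step 3 can be applied $19D$ times. The potential then falls by at least $19nD/4$, which contradicts (\ref{range}).

\medskip
\noindent\textit{Statement $(c)$.} Let $D$ now be the largest number of fans of an unpaid artist, over all $H\subset\mathcal{B}$. Let
\[
r=\left\lfloor\frac{n-k}{k(k-1)}\right\rfloor .
\]
Then $r+1\ge n/k^2$. This is clear if $n\le k^2$, and otherwise it follows from $\frac{n-k}{k(k-1)}\ge\frac n{k^2}$. It suffices to show that $D\ge(r+1)/2$, as then $D/k\ge n/(2k^3)=n/(16K^3)$. Assume, by contradiction, that $D<(r+1)/2$.

Given an artist $i$ and disjoint $(k-1)$-subsets $A_1,A_2,\dots$ of $N\setminus\{i\}$, build an audience for $i$ greedily. Start with the empty family. At step $s$, add $A_s\cup\{i\}$ if $i$ remains unpaid after doing so, and call the step \textit{successful} in that case. Artist $i$ is unpaid throughout, so at most $D$ steps are successful.

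Choose uniformly at random $k$ distinct artists $i_1,\dots,i_k$ and sets $A^\ell_s$ of size $k-1$, for $\ell\le k$ and $s\le r$. The sets are disjoint from each other and from $B=\{i_1,\dots,i_k\}$, which is possible by the choice of $r$. Independently, choose $\sigma$ uniformly in $\{0,\dots,r\}$. Let $H_\ell$ be the audience built for $i_\ell$ from $A^\ell_1,\dots,A^\ell_\sigma$. Call $i_\ell$ \textit{ready} if $i_\ell\in S(H_\ell\cup\{B\})$.

For comparison, let $i,A_1,\dots,A_{r+1}$ be a uniformly random artist and sequence of disjoint $(k-1)$-subsets of $N\setminus\{i\}$. Given $\sigma=s$, the tuple $(i_\ell,A^\ell_1,\dots,A^\ell_s,B\setminus\{i_\ell\})$ has the same distribution as $(i,A_1,\dots,A_{s+1})$. Hence
\[
\Pr[i_\ell\text{ is not ready}]=\frac1{r+1}\sum_{s=0}^{r}\Pr[\text{step $s+1$ is successful}]\le\frac D{r+1}<\frac12 .
\]
So in some realization more than $k/2=K$ artists are ready.

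Let $H=H_1\cup\dots\cup H_k$. The families $H_\ell$ stream disjoint sets of artists, so $S(H)=\bigcup_\ell S(H_\ell)$ by separable eligibility. We have $i_\ell\notin S(H_\ell)$ by construction, and $i_\ell\notin S(H_{\ell'})$ for $\ell'\ne\ell$ by null artists. Thus no member of $B$ is paid in $H$. By monotonicity, all ready artists are paid in $H\cup\{B\}$. This contradicts (\ref{Q}). \hfill$\Box$

\medskip
The bound in $(c)$ also holds, without its three extra axioms, if whether an artist is paid depends only on her own fans and their profiles. Indeed, the fans of $i_\ell$ in $H$ and in $H\cup\{B\}$ are exactly $H_\ell$ and $H_\ell\cup\{B\}$, which is all that the last paragraph needs.

\subsection{Proof of Corollary \ref{commission}}

$(a)$ If a new user disqualified an artist, the other artists would gain at least $\alpha+\tau>1$. Hence eligibility is monotone, and Theorem \ref{robust}$(b)$ applies with $c=1$.

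$(b)$ The lower bound is Theorem \ref{robust}$(c)$. For the upper bound, let $K'=\lfloor\alpha/\tau\rfloor\ge1$. By Theorem \ref{exact}$(b)$, the scheme $\alpha V^{K'}$ satisfies all the requirements and has exclusion level at most $(n-1)/(K'(K'+1))$. \hfill$\Box$

\subsection{Proof of Proposition \ref{blocks}}

Let $g=\lceil\sqrt n\rceil$, and partition $N$ into blocks $N_1,\dots,N_g$, each ordered and of size at most $g$. Split the list of each user into at most $K$ pairs in a fixed way, pairing a leftover artist with herself. For $x\le y$, let $z_{xy}$ be the total number of pairs with one member in $N_x$ and the other in $N_y$. Give block $x$ the credit
\[
\gamma_x=z_{xx}+\sum_{y>x}\lceil z_{xy}/2\rceil+\sum_{y<x}\lfloor z_{yx}/2\rfloor .
\]
Pay $\tau$ to each of the first $\min\{\gamma_x,|N_x|\}$ artists of $N_x$, and nothing to the rest.

A new user lowers no credit and raises total credit by at most $K$. As $K\tau\le c$, the three axioms hold. If an artist in $N_x$ has at least $3g$ fans, then at least $3g$ pairs meet $N_x$. Hence $\gamma_x\ge3g/2-(g-1)/2\ge g$, and the whole block is paid. \hfill$\Box$

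\subsection{Proof of Proposition \ref{lottery}}

For each potential user and each possible profile, draw $K$ artists independently, with probabilities proportional to their streams in that profile. The realized rule pays an artist $1/K$ for each time she was drawn for a user and profile present in the problem. It satisfies null artists and $\tau$-threshold. It is fraud-proof by Proposition \ref{prelim}$(a)$, and its expected value is $U$. In a fixed problem $P$, artist $i$ is unpaid with probability
\[
\prod_{j\in M}\left(1-\frac{t_{ij}}{T^j}\right)^K\le\exp(-KU_i(P)).
\]
This is at most $\delta/n$ if $U_i(P)\ge\frac1K\ln\frac n\delta$. A union bound over the artists concludes the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{} Adler, M., Berenbrink, P., Friedetzky, T., Goldberg, L.A., Goldberg, P., Paterson, M., 2003. A proportionate fair scheduling rule with good worst-case performance. Proceedings of SPAA.

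\bibitem{} Alaei, S., Makhdoumi, A., Malekian, A., Peke\v{c}, S., 2022. Revenue-sharing allocation strategies for two-sided media platforms: Pro-rata vs.\ user-centric. Management Science 68, 8699--8721.

\bibitem{} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Management Science 71, 8319--8335.

\bibitem{} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. New methods to compensate artists in music streaming platforms. arXiv preprint, October 2025.

\bibitem{} Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. Monotonicity in streaming problems. arXiv:2610.25167.

\bibitem{} Berger, A., Kuszmaul, W., Polak, A., Tidor, J., Wein, N., 2022. Memoryless worker-task assignment with polylogarithmic switching cost. Proceedings of ICALP.

\bibitem{} Cembrano, J., Correa, J., Griesbach, S.M., Verdugo, V., 2025. Online proportional apportionment. arXiv:2510.14752.

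\bibitem{} Crawford, V.P., 1991. Comparative statics in matching markets. Journal of Economic Theory 54, 389--400.

\bibitem{} Davies, E., Jenssen, M., Perkins, W., Roberts, B., 2017. Independent sets, matchings, and occupancy fractions. Journal of the London Mathematical Society 96, 47--66.

\bibitem{} Freeman, R., Schmidt-Kraepelin, U., 2024. Project-fair and truthful mechanisms for budget aggregation. Proceedings of AAAI. arXiv:2309.02613.

\bibitem{} G\"{a}rtner, B., Welzl, E., 2001. A simple sampling lemma: Analysis and applications in geometric optimization. Discrete and Computational Geometry 25, 569--590.

\bibitem{} Ghosh, A., Neoh, T.Y., Teh, N., Tyrovolas, G., 2025. Fraud-proof revenue division on subscription platforms. Proceedings of ICML. arXiv:2511.04465.

\bibitem{} Littlestone, N., Warmuth, M.K., 1994. The weighted majority algorithm. Information and Computation 108, 212--261.

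\bibitem{} Sprumont, Y., 1990. Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2, 378--394.

\bibitem{} Su, H.-H., Wein, N., 2020. Lower bounds for dynamic distributed task allocation. Proceedings of ICALP.

\bibitem{} Yu, H., 2026. On click-fraud under pro-rata revenue sharing rule. arXiv:2601.09573.

\end{thebibliography}

\end{document}
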